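\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NC}{\textnormal{\textsc{NashConv}}}
\newcommand{\eo}{\epsilon_{\omega\pi}}

\title{Simplifying the Convergence Analysis of Particle Trees\\ for Partially Observable Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that interact under noisy sensing can plan in a very large state space by replacing their game with a sampled tree of particle beliefs.
Becker and Sunberg showed that, with high probability, an approximate Nash equilibrium of this tree is also one of the original partially observable stochastic game.
Their proof rests on a POMDP theorem that controls a self-normalized importance sampling estimate at every node.
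We give a direct proof that needs no individual belief to be accurate.
Multiplying the Bellman equation of the tree by the particle mass makes it telescope, a variance estimate bounds the remainder, and two applications of Hoeffding's inequality at the root finish the argument.
The guarantee is recovered with the same assumptions and the same error, and the factor $5(4C)^{D+1}$ in its failure probability, for $C$ particles and horizon $D$, becomes $4$.
\end{abstract}

\section{Introduction}

This paper concerns the error incurred when a partially observable stochastic game (POSG) is solved on a particle approximation.
Exact belief updates are rarely available in continuous state spaces, so single-agent planners for partially observable Markov decision processes (POMDPs) often use weighted particles.
Becker and Sunberg~\cite{bs} brought this idea to games with the particle conditional distribution information set tree (CDIT).
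Their main result \cite[Theorem~5.5]{bs} bounds the players' incentives to deviate in the true game by their incentives in the tree, plus an error with no direct dependence on the size of the state space.
They combine it with a regret bound to obtain a guarantee for a zero-sum solver \cite[Theorem~5.6]{bs}.

The difficult step is to show that the tree evaluates a fixed joint policy accurately.
Rewards in the tree are ratios of random weights, and observations are drawn from the approximate beliefs, so filtering errors affect which histories are generated.
However, the reward and the observation probabilities at a node share one denominator.
Clearing it deals with both problems at once.

The paper proceeds as follows.
Section~\ref{sec:background} fixes the assumptions and discusses earlier analyses.
Sections~\ref{sec:tree} and~\ref{sec:escfr} recall the tree and the zero-sum solver.
Section~\ref{sec:convergence} contains the contribution: a complete proof of the main theorem from two short lemmas, followed by the zero-sum guarantee.
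The appendix proves a standard regret estimate and settles two ambiguities in the original statements.

\section{Background}\label{sec:background}

\subsection{Partially observable stochastic games}

As in \cite[Theorem~5.5]{bs}, the set of players $\mathcal N$, the joint actions $\mathcal A=\prod_i\mathcal A^i$, and the joint observations $\mathcal O=\prod_i\mathcal O^i$ are finite.
The state space is any measurable space.
Play starts at $s_0\sim b_0$.
After joint action $a_t$, the state moves to $s_{t+1}\sim\mathcal T(\cdot\mid s_t,a_t)$ and emits $o_{t+1}\sim\mathcal Z(\cdot\mid s_t,a_t,s_{t+1})$.
For a horizon $D\ge1$, a discount $\gamma\in[0,1]$, and bounded rewards $r^i$, the utility of a joint policy $\pi$ is
\[
U^i(\pi)=\E_\pi\sum_{t=0}^D\gamma^t r^i(s_t,a_t).
\]

A pure policy $\sigma^i\in\Sigma^i$ assigns an action to each of player $i$'s private action-observation histories, and $\Sigma=\prod_i\Sigma^i$.
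A player who randomizes can draw all actions in advance, so we treat $\pi^i$ as a distribution on $\Sigma^i$.
Distance from equilibrium is measured by
\[
\NC(\pi)=\sum_{i\in\mathcal N}\Big[\max_{\sigma^i\in\Sigma^i}U^i(\sigma^i,\pi^{-i})-U^i(\pi)\Big].
\]
We use the constants
\[
V_i=\|r^i\|_\infty\sum_{t=0}^{D-1}\gamma^t,
\qquad
\Gamma=\sum_{t=1}^{D}\gamma^t .
\]
Here $V_i>0$ is the $V_{\max,i}$ of \cite{bs}, and any larger number would also serve.
A return counted from depth one or later is at most $V_i$ in absolute value, and a full return is at most $(1+\gamma)V_i$.

\subsection{Likelihood weighting}

Fix actions $a_{0:t-1}$ and observations $o_{1:t}$ with $t\le D$, and draw a state path from $b_0$ and $\mathcal T$ under these actions.
Its weight is $w=\prod_{\ell<t}\mathcal Z(o_{\ell+1}\mid s_\ell,a_\ell,s_{\ell+1})$, and $\E w$ is the probability of receiving these observations under these actions.
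The R\'enyi divergence assumption of \cite{bs,lev,lim} says that, for every such choice,
\begin{equation}\label{eq:renyi}
w\le d\,\E w\quad\text{almost surely},
\end{equation}
where $d=d_\infty^{\max}\ge1$ is a finite constant.

\subsection{Limitations of existing analyses}

The only earlier proof of the game theorem that we know is the one in \cite{bs}.
It imports its policy evaluation bound from Lev-Yehudi, Barenboim, and Indelman \cite[Theorem~3]{lev}, who adapt the analysis of Lim et al.~\cite{lim}.
That analysis proves a concentration inequality for self-normalized importance sampling and applies it to particle beliefs.
It then propagates errors by backward induction in the manner of sparse sampling~\cite{sparse}.
All nodes must be accurate simultaneously, which produces the factor $(4C)^{D+1}$.

The closest recent alternative is the single-agent analysis of Pariente and Indelman~\cite{pi}, which allows risk-sensitive costs.
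It uses a weighted Dvoretzky--Kiefer--Wolfowitz inequality at each depth, together with a separate sparse sampling bound over the tree.
Its main comparison drives the exact and particle filters along a common trajectory, and a variant that accounts for their different observation laws is deferred to an appendix.
Kong and Indelman~\cite{ki} and Tan and Xu~\cite{tx} also proceed through particle concentration, for other planners and under additional regularity assumptions.
These POMDP results address matters, such as optimal values and continuous observations, that the game theorem does not need.

\subsection{Summary of improvements}

Our proof uses no concentration bound for a ratio, no comparison with the exact posterior, and no union bound over nodes or depths.
The only outside result needed for the main theorem is Hoeffding's inequality~\cite{hoeffding}: the average of $C$ independent variables in $[-B,B]$ differs from its mean by more than $Bz$ with probability at most $2e^{-Cz^2/2}$.

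The ingredients are classical.
Unnormalized particle estimates are unbiased~\cite{delmoral}, and the value of a fixed policy is linear in the initial belief~\cite{ss}.
Comparing two models one step at a time is the idea of the simulation lemma~\cite{ks}, a version of which appears for observation models in \cite[Corollary~1]{lev}.
Averaging independent trees and then taking a union bound over policies follows Kearns, Mansour, and Ng~\cite{reusable}.
The final passage from payoff errors to deviation incentives is the one in \cite{bs}, and we reprove it.
What we add is identity~\eqref{eq:telescope} and the estimate of its remainder, which allow these ideas to be applied to a particle tree.

\section{Particle conditional distribution information set trees}\label{sec:tree}

\subsection{Sampling the tree}

The guarantees of \cite{bs} concern the sparse sampling-$\omega$ tree of \cite[Algorithm~1]{lim}, evaluated under a given policy.
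A particle belief is a list $\bar b=\{(s_j,w_j)\}_{j=1}^C$.
Its rewards and observation probabilities are
\begin{equation}\label{eq:ratios}
\rho^i(\bar b,a)=\frac{\sum_j w_j\,r^i(s_j,a)}{\sum_j w_j},
\qquad
\hat p(o\mid\bar b,a)=\frac{\sum_j w_j\int\mathcal Z(o\mid s_j,a,s')\,\mathcal T(\mathrm ds'\mid s_j,a)}{\sum_j w_j}.
\end{equation}
If all weights vanish, we take unweighted averages in \eqref{eq:ratios}; any other averages would do.
To \emph{update} $\bar b$ by $(a,o)$, draw $s_j'\sim\mathcal T(\cdot\mid s_j,a)$ independently and set $w_j'=w_j\mathcal Z(o\mid s_j,a,s_j')$.

The root holds independent particles $x_1,\dots,x_C\sim b_0$ of weight one.
A node of depth less than $D$ with belief $\bar b$ receives $C$ children for each joint action $a$.
Each child is generated independently, by drawing $o\sim\hat p(\cdot\mid\bar b,a)$ and then updating $\bar b$ by $(a,o)$.

\subsection{The game on the tree}

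Nodes with the same private history for a player form one of that player's information sets.
For $\sigma\in\Sigma$, the estimate $\hat U^i(\sigma)$ is the root value of the recursion
\begin{equation}\label{eq:backup}
\hat V^i_\sigma(v)=\rho^i(\bar b_v,a)+\frac{\gamma}{C}\sum_{k=1}^C\hat V^i_\sigma(v_{a,k}).
\end{equation}
Here $a$ is the joint action of $\sigma$ at node $v$, the $v_{a,k}$ are the corresponding children, and the sum is absent at depth $D$.
Like $U^i$, the estimate extends to randomized policies by averaging.

The \emph{surrogate} policies $\Sigma^i_s\subseteq\Sigma^i$ are those that follow a fixed default at all private histories missing from the tree.
The deviation incentive in the tree is
\[
\hat\delta^i_s(\pi)=\max_{\sigma^i\in\Sigma^i_s}\hat U^i(\sigma^i,\pi^{-i})-\hat U^i(\pi).
\]

\section{Solving zero sum games on the tree}\label{sec:escfr}

This section is needed only for Theorem~\ref{thm:zero}.
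For two players with $r^1=-r^2$, the tree is solved by external sampling counterfactual regret minimization (ESCFR)~\cite{lanctot}.
In iteration $\tau$, each player traverses the tree under the current policy $\pi_\tau$, trying all of its own actions while sampling the opponent's actions and the children.
Each information set accumulates sampled regrets, and $\pi_{\tau+1}$ plays in proportion to their positive parts, or uniformly if none is positive.

After $T$ iterations, the output $\bar\pi$ gives each player the uniform mixture of its iterates, with the default used off the tree.
Define the average regret
\[
R_i^T=\frac1T\max_{\sigma^i\in\Sigma^i_s}\sum_{\tau=1}^T\big[\hat U^i(\sigma^i,\pi_\tau^{-i})-\hat U^i(\pi_\tau)\big].
\]
Since $\hat U^1=-\hat U^2$ is bilinear,
\begin{equation}\label{eq:folk}
\hat\delta^1_s(\bar\pi)+\hat\delta^2_s(\bar\pi)=R_1^T+R_2^T .
\end{equation}
A coarse form of the regret bound of Lanctot et al.~\cite{lanctot} will suffice.
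The appendix gives its proof.

\begin{lemma}\label{lem:regret}
Fix a tree in which player $i$ has $m$ actions, $n$ information sets, and returns in an interval of length $\Delta$.
For $p\in(0,1]$, with probability at least $1-p$,
\[
R_i^T\le(1+1/\sqrt p)\,\Delta\, n\sqrt{m/T}.
\]
\end{lemma}

\section{Convergence guarantees for particle CDITs}\label{sec:convergence}

We first bound the bias of the tree given its root (Section~\ref{sec:bias}), and then its fluctuations (Section~\ref{sec:eval}).
The general-sum and zero-sum guarantees follow in Sections~\ref{sec:general} and~\ref{sec:zero}.

\subsection{Particle CDIT Bias}\label{sec:bias}

Fix a player and a pure joint policy $\sigma$, and drop the player index.
Let $\E_0$ denote expectation given the root particles.
Let $u(x)$ be the expected return of $\sigma$ in the true game started at state $x$, and put $\bar u=\frac1C\sum_j u(x_j)$.

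\begin{lemma}\label{lem:bias}
Almost surely, $\;|\E_0\hat U(\sigma)-\bar u|\le V\,\Gamma\sqrt{d/C}$.
\end{lemma}

\begin{proof}
Under $\sigma$ the observations determine the actions, so a history is a word $h$ over $\mathcal O$ of length $|h|\le D$.
Write $\sigma(h)$ for the next joint action and $P(h)$ for the probability of $h$ in the true game.

For the analysis only, run a particle filter along every word.
That is, let $\bar b_\emptyset$ be the root belief, and let $\bar b_{ho}$ be an update of $\bar b_h$ by $(\sigma(h),o)$ with fresh randomness.
Write
\[
\bar b_h=\{(s_{h,j},w_{h,j})\}_{j=1}^C,\qquad
W_h=\frac1C\sum_j w_{h,j},\qquad
\rho_h=\rho(\bar b_h,\sigma(h)).
\]
Because $h$ is prescribed, particle $j$ follows $\mathcal T$ from $x_j$, and its weight is the likelihood of $h$ along its path.
Thus $w_{h,j}\le dP(h)$ almost surely by \eqref{eq:renyi}.
Also, for bounded $f$ and $t=|h|$,
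\[
\E_0\big[w_{h,j}f(s_{h,j})\big]=\E_\sigma\big[\mathbf 1\{o_{1:t}=h\}f(s_t)\mid s_0=x_j\big],
\]
since both sides are the same integral over state paths.
The choices $f=1$ and $f=r(\cdot,\sigma(h))$ give
\begin{equation}\label{eq:unbiased}
\sum_{|h|=t}\E_0W_h=1,
\qquad
\sum_h\gamma^{|h|}\,\E_0[W_h\rho_h]=\bar u .
\end{equation}

Let $G_h$ be the expected value, given $\bar b_h$, of a fresh subtree grown from history $h$ and belief $\bar b_h$.
Then $G_\emptyset=\E_0\hat U(\sigma)$, and $|G_h|\le V$ for $h\ne\emptyset$.
Taking expectations in \eqref{eq:backup} gives
\[
G_h=\rho_h+\gamma\sum_o\hat p(o\mid\bar b_h,\sigma(h))\,\E[G_{ho}\mid\bar b_h],
\]
with no sum when $|h|=D$.
By \eqref{eq:ratios}, the product $W_h\,\hat p(o\mid\bar b_h,\sigma(h))$ equals $\overline W_{ho}:=\E[W_{ho}\mid\bar b_h]$.
Multiplying by $W_h$ therefore yields
\[
\E_0[W_hG_h]=\E_0[W_h\rho_h]+\gamma\sum_o\E_0[\overline W_{ho}G_{ho}].
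\]
Multiply this by $\gamma^{|h|}$ and sum over all $h$.
Since $W_\emptyset=1$, equation \eqref{eq:unbiased} gives
\begin{equation}\label{eq:telescope}
\E_0\hat U(\sigma)-\bar u=\sum_{h\ne\emptyset}\gamma^{|h|}\,\E_0\big[(\overline W_h-W_h)\,G_h\big].
\end{equation}

Given the parent belief, $W_h$ is an average of $C$ independent weights and has mean $\overline W_h$.
Hence
\[
\E_0(\overline W_h-W_h)^2\le\frac1{C^2}\sum_j\E_0w_{h,j}^2\le\frac dC\,P(h)\,\E_0W_h .
\]
At each depth $t\ge1$, both $P(h)$ and $\E_0W_h$ sum to one, so Cauchy--Schwarz gives
\[
\sum_{|h|=t}\E_0|\overline W_h-W_h|
\le\sqrt{d/C}\sum_{|h|=t}\sqrt{P(h)\,\E_0W_h}
\le\sqrt{d/C}.
\]
Substituting this and $|G_h|\le V$ into \eqref{eq:telescope} proves the lemma.
\end{proof}

\subsection{Policy Evaluation Error}\label{sec:eval}

\begin{lemma}\label{lem:eval}
For each player, each $\sigma\in\Sigma$, and each $z>0$, with probability at least $1-4e^{-Cz^2/2}$,
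\[
|\hat U(\sigma)-U(\sigma)|\le(1+2\gamma)Vz+V\,\Gamma\sqrt{d/C}.
\]
\end{lemma}

\begin{proof}
Write
\begin{equation}\label{eq:split}
\hat U-U=(\hat U-\E_0\hat U)+(\E_0\hat U-\bar u)+(\bar u-U).
\end{equation}
Given the root, the values of its $C$ children in \eqref{eq:backup} are independent and lie in $[-V,V]$.
The $u(x_j)$ are independent, have mean $U$, and are bounded by $(1+\gamma)V$.
By Hoeffding's inequality, the first and last terms are at most $\gamma Vz$ and $(1+\gamma)Vz$ in absolute value, each with failure probability at most $2e^{-Cz^2/2}$.
Lemma~\ref{lem:bias} bounds the middle term.
\end{proof}

\subsection{General Sum Equilibrium Approximation}\label{sec:general}

For $\lambda>0$, the constants of \cite{bs} are
\[
\eo=\lambda\Big[2\sum_{t=0}^D\gamma^t-1\Big]=\lambda(1+2\Gamma),
\qquad
\acute k_i=\min\Big\{\frac{\lambda}{4V_i\,d}-\frac1{\sqrt C},\ \frac{\lambda}{4\sqrt2\,V_i}\Big\},
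\]
and it is assumed there, as here, that every $\acute k_i$ is positive.
The following is \cite[Theorem~5.5]{bs} with $4$ in place of $5(4C)^{D+1}$.

\begin{theorem}\label{thm:main}
With probability at least $1-4|\Sigma|\sum_{i\in\mathcal N}\exp(-C\acute k_i^2)$, all joint policies $\pi$ simultaneously satisfy
\begin{equation}\label{eq:main}
\NC(\pi)\le\sum_{i\in\mathcal N}\big[\hat\delta^i_s(\pi)+2\eo\big].
\end{equation}
\end{theorem}

\begin{proof}
Since $\acute k_i>0$ and $d\ge1$, we have $V_i\sqrt{d/C}\le\lambda$ and $\acute k_i\le\lambda/(4V_i)$.
Apply Lemma~\ref{lem:eval} with $z=\lambda/(2V_i)$.
Then $z^2/2\ge\acute k_i^2$, and the error is at most $\lambda(\frac12+\gamma+\Gamma)\le\eo$.
By a union bound, with the stated probability, $|\hat U^i-U^i|\le\eo$ for all players and all pure joint policies.
Averaging extends this to randomized policies.

On this event, for every $\pi$ and every $\sigma^i\in\Sigma^i$,
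\[
U^i(\sigma^i,\pi^{-i})-U^i(\pi)
\le\hat U^i(\sigma^i,\pi^{-i})-\hat U^i(\pi)+2\eo
\le\hat\delta^i_s(\pi)+2\eo .
\]
The last step holds because resetting $\sigma^i$ to the default off the tree gives a surrogate policy and changes nothing in \eqref{eq:backup}.
Maximize over $\sigma^i$ and sum over $i$.
\end{proof}

\subsection{Zero Sum Convergence of ESCFR}\label{sec:zero}

In a two-player zero-sum game the players share the constants $V$ and $\acute k$.
As in \cite{bs}, put $\Delta_{u,i}=(\sup r^i-\inf r^i)\sum_{t=0}^{D-1}\gamma^t$.
The next result is \cite[Theorem~5.6]{bs} with the same improvement.

\begin{theorem}\label{thm:zero}
Let $\bar\pi$ be the output of $T$ iterations of ESCFR, and let $p\in(0,1]$.
With probability at least $1-2[p+4|\Sigma|\exp(-C\acute k^2)]$,
\[
\NC(\bar\pi)\le4(\epsilon+\eo),
\qquad
\epsilon=\Big(1+\frac{\sqrt2}{\sqrt p}\Big)\frac{\max_i\big[\Delta_{u,i}\,(|\mathcal A^i|^3C)^{(D+1)/2}\big]}{2\sqrt T}.
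\]
\end{theorem}

\begin{proof}
If $\lambda\ge V$, then $\NC\le4(1+\gamma)V\le4\eo$ always.
If $|\Sigma|\ge\exp(C\acute k^2)$, the probability bound is vacuous.
We may therefore assume $\acute k<1/4$ and $\ln|\Sigma|<C/16$.

Condition on the tree.
A player with one action has no regret.
A player with $m\ge2$ actions and $n$ information sets has $2^n\le|\Sigma|$, so $n\le C$ and
\[
2n\sqrt m\le m^3C\le(m^3C)^{(D+1)/2}.
\]
That player's returns lie in an interval of length $2\Delta_{u,i}$.
Lemma~\ref{lem:regret} thus gives $R_i^T\le2\epsilon$ with probability at least $1-p$.
By \eqref{eq:folk}, $\hat\delta^1_s(\bar\pi)+\hat\delta^2_s(\bar\pi)\le4\epsilon$ with probability at least $1-2p$.
Intersecting with the event of Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Conclusion}

The equilibrium guarantee for particle CDITs follows from one telescoping identity, one variance estimate, and concentration at the root.
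The argument also separates two costs that the earlier bound multiplies.
For a fixed game horizon, reward scale, number of players, accuracy, and confidence, Lemma~\ref{lem:eval} needs $C$ of order $d+\ln|\Sigma|$, whereas the bound of \cite{bs} needs at least order $d^2\ln|\Sigma|$.
The proof relies on rewards being linear in the belief, and the union bound relies on a finite policy space.
Belief-dependent rewards and infinite policy classes would require further ideas.

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:regret}}

The argument is the standard one from \cite{hm,lanctot}.
The tree is a finite extensive form game with perfect recall.
Let $c_\tau(I)\in\mathbb R^m$ be the vector of counterfactual regrets of $\pi_\tau$ at information set $I$, and let $\tilde c_\tau(I)$ be its ESCFR sample.
A traversal visits $I$ at most once.
The sample is zero if $I$ is not visited, and otherwise it is $q-\langle\pi_\tau(I),q\rangle\mathbf 1$, where $q$ lists the sampled action values.
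We use two published facts about such games:
\begin{itemize}
\item $TR_i^T\le\sum_I\big\|\big(\sum_{\tau\le T}c_\tau(I)\big)^+\big\|_\infty$, where $+$ is the entrywise positive part \cite[Theorem~3]{cfr};
\item the mean of $\tilde c_\tau(I)$ given the earlier iterations is $c_\tau(I)$ \cite[Lemma~1]{lanctot}.
\end{itemize}

\begin{proof}
Put $B=\Delta\sqrt{mT}$, fix $I$, and let $S_\tau=\sum_{\ell\le\tau}\tilde c_\ell(I)$.
The vector $\tilde c_\tau(I)$ has entries in $[-\Delta,\Delta]$.
It is orthogonal to $\pi_\tau(I)$, and hence to $S_{\tau-1}^+$, which is a multiple of $\pi_\tau(I)$.
Therefore
\[
\|S_\tau^+\|_2^2\le\|S_{\tau-1}^++\tilde c_\tau(I)\|_2^2\le\|S_{\tau-1}^+\|_2^2+m\Delta^2,
\]
so $\|S_T^+\|_2\le B$.
By the second fact, $M_I=\sum_{\tau\le T}(c_\tau(I)-\tilde c_\tau(I))$ is a sum of martingale differences, so $\E\|M_I\|_2^2\le B^2$.
By the first fact, $TR_i^T\le nB+\sum_I\|M_I\|_2$.
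The last sum has second moment at most $(nB)^2$.
By Markov's inequality, it exceeds $nB/\sqrt p$ with probability at most $p$.
\end{proof}

\subsection*{The Meaning of $\hat U$}

The main text of \cite{bs} takes $\hat U$ to be the value of the sampled tree, as we do.
Its appendix instead identifies $\hat U$ with the value of the particle belief MDP, which is $\E_0\hat U$ in our notation.
Under that reading the first term of \eqref{eq:split} disappears.
Lemma~\ref{lem:eval} and Theorem~\ref{thm:main} then hold with the same proofs, with deviations ranging over $\Sigma^i$.

\subsection*{The Meaning of $|\Sigma|$}

In \cite{bs}, as here, $|\Sigma|$ is the number of pure joint policies over which the union bound is taken.
The proof of Theorem~5.5 there evaluates it as $\sum_{t=0}^D(|\mathcal A||\mathcal O|)^t$, which counts histories instead.
This smaller number is valid for a policy fixed before the tree is drawn, but not for a policy computed from the tree.

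\paragraph{Fixed policies.}
Lemma~\ref{lem:eval} holds for any fixed randomized joint policy $\pi$.
Indeed, Lemma~\ref{lem:bias} and the function $u$ can be averaged over $\sigma\sim\pi$.
Moreover, given the root $v$, the $C$ variables $\sum_\sigma\pi(\sigma)\hat V_\sigma(v_{\sigma(\emptyset),k})$, $k=1,\dots,C$, are independent and lie in $[-V,V]$.
For each player, the proof of Theorem~\ref{thm:main} needs accuracy only at $\pi$ and at $(\sigma^i_*,\pi^{-i})$, where $\sigma^i_*$ is a best response in the true game.
So \eqref{eq:main} holds for $\pi$ with probability at least $1-8\sum_i\exp(-C\acute k_i^2)$.
Since $8\le5(4C)^{D+1}$, this implies the bound of \cite{bs} with either count.

\paragraph{Policies computed from the tree.}
Take one state, $D=\gamma=1$, two players with actions $\{0,1\}$, and $r^1=-r^2=a^1$.
Player~1 observes a uniform symbol from a set of size $8C$, and player~2 observes nothing.
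Then $d=V=1$.
Let the default action be $0$, and let $\lambda=1/100$.

The tree has $4C$ nodes at depth one, so at least half of the symbols are missing from it.
Suppose player~1 plays $1$ throughout the tree and the default elsewhere.
Both deviation incentives in the tree are zero, but $\NC\ge1/2>0.12=4\eo$.
Thus \eqref{eq:main} fails for some policy on every tree.
Yet the history count is $1+32C$, and substituting it for $|\Sigma|$ would make the claimed failure probability tend to zero as $C\to\infty$.
The output of ESCFR uses the same default, so it also has $\NC\ge1/2$ for every $T$.
For such policies, $|\Sigma|$ cannot be replaced by the history count in either theorem.

\end{document}
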